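\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ltwo}{\mathbb{L}^2(\cS)}
\newcommand{\om}{\overline{m}}
\newcommand{\br}{\overline{r}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
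\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Approachability with Partial Monitoring beyond Convexity:\\
the Exponent $1/3$ for Closed Sets and Lipschitz Losses\\ in Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite repeated games with vector payoffs in which the player only receives random signals, while Nature observes the whole past play. We prove that every approachable closed set, convex or not, can be approached at the rate $n^{-1/3}$, with a constant that depends on the game but not on the set. The rate is $n^{-1/2}$ when the law of the signal does not depend on the player's action. Both rates are optimal in the worst case over games. We also characterize the approachable closed sets by a primal condition, which extends the one of Mannor, Perchet and Stoltz for convex sets, and by an exact dual condition. We then replace the target set by an arbitrary function of the trajectory of cumulative payoffs that is Lipschitz for the uniform norm. The value of the $n$--stage game is within $O(n^{-1/3}\ln n)$ of its limit, and the exponent cannot be improved in general. Both rate results come from a strategy that tracks a fictitious player who is told the signal distributions in advance.
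\end{abstract}

\section{Introduction}

With full monitoring, the theory of approachability does not need convexity. \citet{Bla56} showed that a closed set satisfying his primal condition, a B--set, can be approached at the rate $n^{-1/2}$. \citet{Hou71} and \citet{Spi02} showed that every approachable closed set contains a B--set. Thus a single rate serves all approachable sets, however irregular they may be.

With partial monitoring, the player sees neither the actions of Nature nor his own payoffs, and information may be costly to acquire. \citet{MPS13} found a primal condition for convex sets in this setting. It bears on half-spaces that are hidden from the payoff space and live in a space of support functions. The optimal rate for polytopes is $n^{-1/3}$ \citep{KP17}. For general closed sets there is a qualitative characterization \citep{PQ15}, but to our knowledge no rate that is valid in all games has been published.
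\medskip

We show that the exponent $1/3$ owes nothing to the shape of the objective. Throughout, the sets of actions and signals are finite and Nature observes the whole past play.

Theorem~\ref{th:sets} is the counterpart of the results of Blackwell, Hou and Spinat. A closed set is approachable if and only if it contains a compact family of convex sets whose lifting is a B--set. In that case the distance to the set is of order $n^{-1/3}$, with exponential tails and a constant that does not depend on the set. Otherwise, every strategy already fails against some fixed sequence of actions of Nature.

Theorem~\ref{th:values} deals with objectives that the player may be unable to meet exactly. He minimizes the expectation of a function of the whole payoff trajectory, which is only assumed to be $1$--Lipschitz for the uniform norm. The values $v_n$ of the $n$--stage games and their limit $v$ satisfy
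\[
-C\,n^{-1/2} \leq v_n - v \leq C\,n^{-1/3}\ln n \qquad (n \geq 2),
\]
where $C$ does not depend on the function. This covers weak approachability. It also covers the control of an unobserved nonlinear system when the signals depend only on the actions.

The exponents are optimal in the worst case over games. We do not know whether the logarithm is needed, and we make no claim of computational efficiency.

\paragraph{Outline.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lit} reviews earlier work and explains the method. Section~\ref{sec:half} treats a single hidden half-space. Section~\ref{sec:track} combines half-spaces into a tracking strategy, which Section~\ref{sec:sets} applies to closed sets. Section~\ref{sec:examples} gives a non-convex example and the lower bounds. Section~\ref{sec:values} extends the method to Lipschitz losses. The appendix proves a standard regret bound in the form that we need.

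\section{Model and preliminaries}
\label{sec:model}

\subsection*{Model and notation}

We follow the notation of \citet{MPS13}. A game $(r,H)$ is given by finite sets $\cI$, $\cJ$, $\cH$, a payoff function $r : \cI\times\cJ \to \R^d$ and a signaling structure $H : \cI\times\cJ \to \Delta(\cH)$. Both maps are extended bilinearly to mixed actions. At stage $t$ the player draws $i_t \in \cI$ and Nature draws $j_t\in\cJ$, independently given the past. The payoff is $r_t = r(i_t,j_t)$, and a signal $s_t$ is drawn from $H(i_t,j_t)$. The player observes $(i_t,s_t)$ and Nature observes $(i_t,j_t,s_t)$. Their strategies are denoted by $\sigma$ and $\tau$. By Kuhn's theorem, both may use private randomization. We write $\br_n = (r_1+\dots+r_n)/n$.

The \emph{flag} of $y\in\Delta(\cJ)$ is the vector $\bH(y) = (H(i,y))_{i\in\cI} \in \R^{\cI\times\cH}$, and $\cF$ is the polytope of all flags. For $x\in\Delta(\cI)$ and $h\in\cF$, the set of compatible payoffs is
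\[
\om(x,h) = \bigl\{ r(x,y) : \ y \in \Delta(\cJ), \ \bH(y) = h \bigr\}.
\]
Using the same $y$ in each term shows that, for Minkowski sums,
\begin{equation}
\label{eq:avg}
\om\Bigl( \frac1L \sum_{l=1}^L x_l,\, h\Bigr) \subseteq \frac1L\sum_{l=1}^L \om(x_l,h).
\end{equation}

The norm $\|\cdot\|$ is Euclidean, and $M>0$ bounds the $\|r(i,j)\|$. Let $\cK$ be the space of non-empty compact convex subsets of the centered ball of radius $M$. It is compact for the Hausdorff distance. The support function of $K \in \cK$ is $\phi_K(\theta) = \max_{z\in K}\langle\theta,z\rangle$, and the lifted payoff is
\[
\Phi(x,h) = \phi_{\om(x,h)}.
\]

Signals are \emph{outcome-dependent} if $H(i,j)$ does not depend on $i$. We set $\alpha = 1/2$ in this case and $\alpha = 1/3$ otherwise. The letter $C$ denotes constants that depend only on $(r,H)$ and may change from one occurrence to the next.

\subsection*{Approachability}

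Let $E\subseteq\R^d$ be non-empty and closed. We denote by $d_E$ the distance to $E$ and by $E^\delta$ the closed $\delta$--neighborhood of $E$. The set $E$ is \emph{approachable} if for each $\varepsilon>0$ there are $\sigma$ and $N$ such that, for all $\tau$,
\[
\P_{\sigma,\tau}\bigl\{ d_E(\br_n) \geq \varepsilon \ \text{for some} \ n\geq N \bigr\} \leq \varepsilon .
\]

\section{Related literature and the objective of this paper}
\label{sec:lit}

\subsection*{Earlier results}

\paragraph{Concerning characterizations.}
\citet{Per11} proved that a closed convex set $E$ is approachable if and only if
\begin{equation}
\label{eq:perchet}
\forall\, h\in\cF,\ \exists\, x\in\Delta(\cI),\qquad \om(x,h)\subseteq E .
\end{equation}
\citet{MPS13} obtained the primal form of this condition. They work in $\Ltwo$, where $\cS$ is the unit sphere of $\R^d$ with its uniform measure. Each half-space containing the orthant $\{f : f\leq\phi_E\}$ must contain $\{\Phi(x,h) : h \in \cF\}$ for some $x$. \citet{PQ15} characterized approachable closed sets by a B--set condition in the Wasserstein space over $\Delta(\cI)\times\cF$. They obtained rates for a special class of games. With full monitoring, the description of B--sets as sets in which the player can remain by responding to Nature goes back to \citet{AQS09}.

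\paragraph{Concerning rates.}
For polytopes, \citet{MPS13,MPS14} obtained the rate $n^{-1/5}$. \citet{KP17} improved it to $n^{-1/3}$, and to $n^{-1/2}$ for outcome-dependent signals. The lower bound $n^{-1/3}$ comes from \citet{CLS06}.

\paragraph{Concerning values.}
Games whose loss is the distance of $\br_n$ to a set were studied by \citet{Vie92} with full monitoring, and by \citet{PQ18} in the Wasserstein lifting. For linear payoffs and incomplete information on one side, the speed of convergence of the values was studied by \citet{Mer98}.

\subsection*{Objectives and technical content of the paper}

We compare the real game with a fictitious one. At each stage the player announces a flag $h'_t$ of his own choice, and a \emph{guide} answers with a mixed action $x'_t$. The player's aim is to keep his real cumulative payoff close to the set $\sum_t \om(x'_t,h'_t)$, whatever the guide does. This set is convex even when the objective is not. The geometry of the objective is left to the guide, who faces no statistical problem.

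The difficulty is that $\Phi(x,h)$ is not linear in $h$, so unbiased estimates of flags do not give unbiased estimates of $\Phi$. We replace $\Phi$ by linear majorants that come from linear programming duality. They can be chosen before the stage is played, they lose nothing in the one-shot game, and they are Lipschitz in the direction $\theta$. The last property lets us aggregate all directions at no cost in the rate.

For expected losses, closeness to a set is not enough. The fictitious payoffs must be selected in the sets $\om(x'_t,h'_t)$ without knowledge of the future. We show by duality that this amounts to controlling directions $\theta_t$ that move like a bounded martingale, and that this costs only a logarithmic factor.

Several tools are borrowed. Control with a guide is due to \citet{KS88}, and the saddle-point step that we use appears, for convex sets and full monitoring, in \citet{BS15}. The piecewise-linear dependence of $\om$ on the flag was exploited by \citet{MPS14} and \citet{KP17}. We use the chained exponential weights of \citet{CGGG17}, a switching prior in the style of \citet{HW98}, and the principle that regret bounds yield uniform martingale inequalities \citep{RS17}.

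\section{One-shot approachability of hidden half-spaces}
\label{sec:half}

Directions will range over the cube $\Theta = [-3,3]^d$. A probability $\psi$ on $\Theta$ plays the role of the normal to a hidden half-space. A dot denotes the inner product of $\R^{\cI\times\cH}$ or $\R^{\cJ}$.

\begin{proposition}
\label{pr:oneshot}
For every finitely supported probability $\psi$ on $\Theta$, there exist $x\in\Delta(\cI)$, $h'\in\cF$ and a map $\Lambda : \Theta\to\R^{\cI\times\cH}$, bounded by $C$ and $C$--Lipschitz, such that for all $j\in\cJ$,
\begin{align}
\label{eq:major}
\langle\theta, r(x,j)\rangle &\leq \Lambda(\theta)\cdot\bH(j) && \text{for all } \theta\in\Theta,\\
\label{eq:saddle}
\int \Lambda(\theta)\cdot\bH(j)\dd\psi(\theta) &\leq \int \Phi(x',h')\dd\psi && \text{for all } x'\in\Delta(\cI).
\end{align}
The constant $C$ does not depend on $\psi$.
\end{proposition}

We first need a fact about linear programs. Let $w(x,\theta) = (\langle\theta,r(x,j)\rangle)_{j\in\cJ}$, and let $\cV\subset\R^{\cJ}$ be a cube containing $w(x,\theta)$ for all $x \in \Delta(\cI)$ and $\theta\in\Theta$. For $w \in \cV$ and $h \in \cF$, set
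\[
\varphi(w,h) = \max\{ w\cdot y : \ y\geq0,\ \bH(y) = h\}.
\]
The constraints force $y\in\Delta(\cJ)$, so $\Phi(x,h)(\theta) = \varphi(w(x,\theta),h)$.

\begin{lemma}
\label{lm:lp}
There are finitely many Lipschitz maps $\lambda_q : \cV\to\R^{\cI\times\cH}$, $q\in\cQ$, with the following properties.
\begin{enumerate}
\item[(a)] For all $q$, $w$ and $j$, we have $\lambda_q(w)\cdot\bH(j)\geq w_j$. In particular, $\lambda_q(w)\cdot h\geq\varphi(w,h)$ for all flags $h$.
\item[(b)] For each flag $h$ there is $q$ such that $\lambda_q(w)\cdot h = \varphi(w,h)$ for all $w\in\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the type of a flag $h$ as the collection of the supports of all $y\in\Delta(\cJ)$ with $\bH(y) = h$. The set $\cQ$ of types is finite. Fix a type $q$ and a flag $h_q$ of this type.

The function $\varphi(\cdot,h_q)$ is the support function of a polytope. Hence $\cV$ has a finite triangulation on each simplex of which this function is affine. At each vertex $w$ of the triangulation, linear programming duality gives a vector $\lambda_q(w)$ such that
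\[
\lambda_q(w)\cdot\bH(j)\geq w_j \ \text{ for all } j, \qquad\quad \lambda_q(w)\cdot h_q = \varphi(w,h_q).
\]
Extend $\lambda_q$ affinely on each simplex. The resulting map is Lipschitz, and both relations hold on all of $\cV$. This proves (a).

Let $h$ have type $q$ and let $w\in\cV$. Take $y$ optimal for $\varphi(w,h_q)$. By complementary slackness, $\lambda_q(w)\cdot\bH(j) = w_j$ on the support of $y$. Some $y'$ with flag $h$ has the same support. Therefore $\lambda_q(w)\cdot h = w\cdot y'\leq\varphi(w,h)$, which proves (b).
\end{proof}

In particular, $\Phi(x,h)(\theta) = \min_q \lambda_q(w(x,\theta))\cdot h$ is concave and $C$--Lipschitz in $h$ for $\theta \in \Theta$. By its definition, it is convex and $C$--Lipschitz in $x$, and $M$--Lipschitz in $\theta$. It follows that $\om$ is Lipschitz for the Hausdorff distance.

\begin{proof}[Proof of Proposition~\ref{pr:oneshot}]
The function $F(x,h) = \int\Phi(x,h)\dd\psi$ is continuous, convex in $x$ and concave in $h$. By the minimax theorem it has a saddle point $(x,h')$, so that $F(x,h)\leq F(x',h')$ for all $h$ and $x'$.

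For this $x$, consider the matrix game on $\cQ\times\cJ$ with entries
\[
\int\lambda_q(w(x,\theta))\cdot\bH(j)\dd\psi(\theta),
\]
in which $q$ is chosen by the minimizer. In Lemma~\ref{lm:lp}(b), the same $q$ serves all $\theta$. The best reply to $y \in \Delta(\cJ)$ thus yields exactly $F(x,\bH(y))$, and the value of the game is $\max_h F(x,h)$. Let $\mu\in\Delta(\cQ)$ be an optimal strategy and set $\Lambda(\theta) = \sum_q\mu_q\,\lambda_q(w(x,\theta))$. Then \eqref{eq:saddle} holds by optimality of $\mu$, and \eqref{eq:major} holds by Lemma~\ref{lm:lp}(a). The bounds on $\Lambda$ follow from the finiteness of $\cQ$.
\end{proof}

\section{Tracking a guide}
\label{sec:track}

Fix a horizon $n$. At the start of stage $t$, the player announces $h'_t\in\cF$ and the guide tells him some $x'_t\in\Delta(\cI)$. This answer may depend on $h'_t$, on the past and on private randomization. The real stage is then played. The \emph{excess} in direction $\theta$ is
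\[
e_t(\theta) = \langle\theta,r_t\rangle - \Phi(x'_t,h'_t)(\theta).
\]
For $n' \leq n$, the distance from $\sum_{t\leq n'} r_t$ to the convex set $\sum_{t\leq n'}\om(x'_t,h'_t)$ equals
\begin{equation}
\label{eq:R}
R_{n'} = \max_{\|\theta\|\leq1}\ \sum_{t\leq n'} e_t(\theta).
\end{equation}

\begin{proposition}
\label{pr:static}
For each $n \geq 1$ the player has a strategy such that, for every guide, every strategy of Nature and every $n'\leq n$,
\[
\E\exp\bigl(n^{\alpha-1}R_{n'}\bigr)\leq C .
\]
\end{proposition}

We describe the strategy with free parameters, because Section~\ref{sec:values} will tune them differently.

\paragraph{Weights on directions.}
Let $A = \{-3,\dots,3\}^d$ and $D = \lceil\log_2(2n)\rceil$. The parameters are a probability $\pi$ on $A^n$ and positive numbers $\eta_1,\dots,\eta_D$. We write $\beta = \sum_{k=1}^D 4^{-k}\eta_k$. The next lemma is proved in the appendix.

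\begin{lemma}
\label{lm:chain}
There is a deterministic rule that maps functions $f_1,\dots,f_{t-1} : \Theta\to\R$ to a finitely supported probability $\psi_t$ on $\Theta$, with the following guarantee. Suppose that each $f_t$ is $L_t$--Lipschitz for $\|\cdot\|_\infty$. Then for all $a^1,\dots,a^D$ in the support of $\pi$ and all $n'\leq n$,
\[
\sum_{t\leq n'}\biggl( f_t\Bigl(\sum_{k=1}^D 2^{-k}a^k_t\Bigr) - \int f_t\dd\psi_t\biggr)
\leq \sum_{k=1}^D\frac{\ln(1/\pi(a^k))}{\eta_k} + 18\,\beta\sum_{t\leq n'}L_t^2 .
\]
\end{lemma}

Consider a sequence $\theta_1,\dots,\theta_n$ in the unit ball. Set $\theta^0_t = 0$, and for $1\leq k\leq D$ choose points $\theta^k_t\in2^{-k}\mathbb{Z}^d$ with $\|\theta^k_t-\theta_t\|_\infty\leq2^{-k}$. The vectors
\begin{equation}
\label{eq:digits}
a^k_t = 2^k\bigl(\theta^k_t-\theta^{k-1}_t\bigr)
\end{equation}
belong to $A$ and satisfy $\sum_k2^{-k}a^k_t = \theta^D_t$. We call $(a^1,\dots,a^D)$ an \emph{expansion} of the sequence.

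\paragraph{Description of the strategy.}
The last parameter is an exploration rate $\gamma\in(0,1]$, and we put $\kappa = 1/\gamma$. At stage $t$ the player does the following.
\begin{enumerate}
\item He computes $\psi_t$ from $f_1,\dots,f_{t-1}$ by Lemma~\ref{lm:chain}, and then $(x_t,h'_t,\Lambda_t)$ from $\psi_t$ by Proposition~\ref{pr:oneshot}.
\item He announces $h'_t$ and receives $x'_t$.
\item He draws $i_t$ with probabilities $p_t(i) = (1-\gamma)x_t(i)+\gamma/|\cI|$ and observes $s_t$.
\item He defines $\widehat h_t(i,s) = \mathbf{1}\{i = i_t,\, s = s_t\}/p_t(i)$ and
\[
f_t(\theta) = \Lambda_t(\theta)\cdot\widehat h_t - \Phi(x'_t,h'_t)(\theta).
\]
\end{enumerate}
With outcome-dependent signals he takes instead $\gamma = 0$, $\kappa = 1$ and $\widehat h_t(i,s) = \mathbf{1}\{s = s_t\}$.

\paragraph{Analysis of the strategy.}
Let $\E_t$ be the expectation given everything that precedes the draw of $(i_t,j_t)$, and let $G_t = \|\widehat h_t\|_1$. In both cases, the expectation of $\widehat h_t$ given this information and $j_t$ is $\bH(j_t)$, and
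\begin{equation}
\label{eq:G}
1\leq G_t\leq|\cI|\,\kappa,\qquad\quad \E_t\,G_t^2\leq|\cI|^2\kappa .
\end{equation}

\begin{lemma}
\label{lm:path}
There are random variables $\xi_t$, determined at the end of stage $t$, such that $|\xi_t|\leq CG_t$, $\E_t\,\xi_t\leq C\gamma$, and the following holds on every play. For all sequences $(\theta_t)$ in the unit ball, all their expansions with $a^1,\dots,a^D$ in the support of $\pi$, and all $n'\leq n$,
\[
\sum_{t\leq n'}e_t(\theta_t)\leq C+2\sum_{k=1}^D\frac{\ln(1/\pi(a^k))}{\eta_k}+\sum_{t\leq n'}\bigl(\xi_t+C\beta G_t^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $e_t = f_t+\widetilde f_t$, where $\widetilde f_t(\theta) = \langle\theta,r_t\rangle-\Lambda_t(\theta)\cdot\widehat h_t$. Both $f_t$ and $\widetilde f_t$ are bounded by $CG_t$ and $CG_t$--Lipschitz on $\Theta$. For the analysis only, let $\widetilde\psi_t$ be the output of Lemma~\ref{lm:chain} on $\widetilde f_1,\dots,\widetilde f_{t-1}$. Set
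\[
\xi_t = \int f_t\dd\psi_t+\int\widetilde f_t\dd\widetilde\psi_t .
\]
The first integral has non-positive conditional expectation by \eqref{eq:saddle}. By \eqref{eq:major}, for each $\theta \in \Theta$,
\[
\E_t\,\widetilde f_t(\theta)\leq\E_t\,\langle\theta,\, r(p_t,j_t)-r(x_t,j_t)\rangle\leq C\gamma .
\]
Since $\widetilde\psi_t$ is determined before stage $t$, we get $\E_t\,\xi_t\leq C\gamma$.

Adding the bounds of Lemma~\ref{lm:chain} for $(f_t)$ and $(\widetilde f_t)$ gives the claim with $\theta^D_t$ in place of $\theta_t$. Each $e_t$ is $2M$--Lipschitz and $2^{-D}\leq1/n$, so passing to $\theta_t$ costs at most $C$ in total.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:static}]
Let $\pi$ be uniform on the $7^d$ constant sequences. Let $\eta = n^{\alpha-1}$ and $\eta_k = 2^k\eta$, so that $\beta\leq\eta$. Take $\gamma = n^{-1/3}$, unless signals are outcome-dependent. In both cases,
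\[
\eta\gamma\leq1/n,\qquad \eta^2\kappa = 1/n,\qquad \eta\kappa\leq1 .
\]
A constant sequence $\theta_t = \theta$ has an expansion made of constant sequences. Lemma~\ref{lm:path} therefore gives
\[
\eta R_{n'}\leq C+\sum_{t\leq n'}\eta\,\zeta_t, \qquad\text{where}\quad \zeta_t = \xi_t+C\eta G_t^2 .
\]
By \eqref{eq:G} we have $\eta G_t \leq |\cI|$. Hence $|\zeta_t|\leq CG_t$ and $|\eta\zeta_t|\leq C$, and so
\[
\E_t\,e^{\eta\zeta_t}\leq1+\eta\,\E_t\,\zeta_t+C\eta^2\,\E_t\,\zeta_t^2\leq1+C(\eta\gamma+\eta^2\kappa)\leq1+C/n .
\]
Successive conditioning over the $n'\leq n$ stages concludes the proof.
\end{proof}

\section{Approachability of general closed sets}
\label{sec:sets}

A \emph{response rule} answers each finite sequence of flags $h_1,\dots,h_n$ with a mixed action $x_n$. It thus sees the current flag before choosing.

\begin{definition}
The set $E$ satisfies the \emph{dual condition} if some response rule ensures, for every sequence of flags,
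\[
K_n := \frac1n\sum_{t=1}^n\om(x_t,h_t)\subseteq E\qquad\text{for all } n\geq1 .
\]
\end{definition}

The requirement at $n = 1$ is \eqref{eq:perchet}. No error term is allowed at any stage.

For a non-empty compact family $\cB\subseteq\cK$, consider the union of orthants
\[
\cO(\cB) = \bigl\{f\in\Ltwo : \ f\leq\phi_K\ \text{for some}\ K\in\cB\bigr\}.
\]
The distance from $f$ to $\cO(\cB)$ is $\min_{K\in\cB}\|(f-\phi_K)_+\|$. If $K$ attains this minimum, then $\min(f,\phi_K)$ is a nearest point.

\begin{definition}
The set $E$ satisfies the \emph{primal condition} if there is a non-empty compact family $\cB\subseteq\cK$ of subsets of $E$ such that $\cO(\cB)$ is a B--set for $\Phi$. This means that for each $f\in\Ltwo$ there are a nearest point $p\in\cO(\cB)$ and $x\in\Delta(\cI)$ with
\begin{equation}
\label{eq:B}
\langle\Phi(x,h)-p,\ f-p\rangle\leq0\qquad\text{for all } h\in\cF .
\end{equation}
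\end{definition}

When $\cB$ has a single element, this is the condition of \citet{MPS13} for that convex set.

\begin{theorem}
\label{th:sets}
For every finite game $(r,H)$ there is a constant $C$ such that, for every non-empty closed set $E\subseteq\R^d$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $E$ is approachable.
\item[(ii)] Some strategy makes $d_E(\br_n)$ tend to $0$ in probability against each fixed sequence $(j_t)$.
\item[(iii)] $E$ satisfies the dual condition.
\item[(iv)] $E$ satisfies the primal condition.
\item[(v)] Some strategy $\sigma$ satisfies, for all $\tau$ and all $n\geq1$,
\[
\E_{\sigma,\tau}\exp\bigl(n^{\alpha}\,d_E(\br_n)/C\bigr)\leq2, \qquad\text{and hence}\qquad \E_{\sigma,\tau}\,d_E(\br_n)\leq C\,n^{-\alpha}.
\]
\end{enumerate}
Here $\alpha = 1/3$ in general, and $\alpha = 1/2$ if signals are outcome-dependent.
\end{theorem}

Statement (v) gives $\P\{d_E(\br_n)\geq\varepsilon\}\leq2\exp(-\varepsilon n^\alpha/C)$, which is summable. It thus implies (i) and (ii). The other implications are proved below, after a compactness lemma.

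A \emph{position} is a pair $(n,K)$ with $n\geq0$ and $K\in\cK$. Started from this position, a response rule produces the sets
\[
K_{n+t} = \frac{1}{n+t}\Bigl(nK+\sum_{l=1}^t\om(x_l,h_l)\Bigr),\qquad t\geq1 .
\]
The position is \emph{safe} if some rule keeps all these sets in $E$, whatever the flags. It is \emph{nearly safe} if, for all $m\geq1$ and $\delta>0$, some rule keeps the first $m$ of them in $E^\delta$. When $n = 0$ the set $K$ plays no role, and we speak of the initial position. The dual condition says that the initial position is safe.

\begin{lemma}
\label{lm:safe}
Every nearly safe position is safe.
\end{lemma}

\begin{proof}
Let $(n,K)$ be nearly safe and let $h$ be a flag. Let $x^{(m)}$ be the first answer to $h$ of a rule that works for $m$ and $\delta = 1/m$, and let $x$ be a cluster point of $(x^{(m)})$. Replacing $x^{(m)}$ by $x$, with the later answers unchanged, moves each set by at most $M\|x-x^{(m)}\|_1$. So the answer $x$ produces a set $K_{n+1}$ that lies in the closed set $E$, and $(n+1,K_{n+1})$ is nearly safe. Repeating this choice at each stage defines the required rule.
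\end{proof}

\subsection*{The dual condition gives the rate}

\begin{proof}[Proof that (iii) implies (v)]
The guide is the response rule of the dual condition, applied to the announced flags $h'_1,h'_2,\dots$ It is never restarted. On the stages $2^k,\dots,2^{k+1}-1$, the player runs a fresh copy of the strategy of Proposition~\ref{pr:static} with horizon $2^k$.

Let $2^l\leq n<2^{l+1}$, and let $R^{(k)}$ be the quantity \eqref{eq:R} for the stages of the $k$--th copy up to stage $n$. Since $\frac1n\sum_{t\leq n}\om(x'_t,h'_t)\subseteq E$, we have
\[
n\,d_E(\br_n)\leq\max_{\|\theta\|\leq1}\sum_{t\leq n}e_t(\theta)\leq\sum_{k=0}^lR^{(k)} .
\]
Put $b_k = 2^{(1-\alpha)k}$ and $b = b_0+\dots+b_l\leq Cn^{1-\alpha}$. Proposition~\ref{pr:static} applies to each copy conditionally on the past. By convexity of the exponential,
\[
\E\exp\bigl(n\,d_E(\br_n)/b\bigr)\leq\sum_{k=0}^l\frac{b_k}{b}\,\E\exp\bigl(R^{(k)}/b_k\bigr)\leq C .
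\]
By Jensen's inequality, dividing the exponent by a further constant brings the bound down to $2$. None of these constants involves $E$.
\end{proof}

\subsection*{The dual condition is necessary}

\begin{proof}[Proof that each of (i) and (ii) implies (iii)]
Assume that (iii) fails. We find $\delta,c>0$ such that every $\sigma$ admits a fixed sequence $(j_t)$ with
\begin{equation}
\label{eq:fail}
\P\{d_E(\br_n)>\delta\}\geq c\qquad\text{for infinitely many } n .
\end{equation}
This contradicts both (i) and (ii).
\medskip

\emph{A finite set of tests.}
By Lemma~\ref{lm:safe}, there are $m$ and $\delta$ such that no rule keeps $K_1,\dots,K_m$ in $E^{4\delta}$. Since $\om$ is Lipschitz, flags can be rounded to a finite set $\cF_0 \subseteq \cF$ in a way that moves each $\om(x,h)$ by at most $\delta$. For each $h\in\cF_0$, take a finite subset of $\{y \in \Delta(\cJ) : \bH(y) = h\}$ that is $(\delta/M)$--dense in it for $\|\cdot\|_1$. Let $Y$ be the union of these subsets.

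For every response rule on $\cF_0$, there are $y_1,\dots,y_m\in Y$ and $k\leq m$ such that
\begin{equation}
\label{eq:test}
d_E\Bigl(\frac1k\sum_{l=1}^kr(x_l,y_l)\Bigr)>2\delta,
\end{equation}
where $x_1,\dots,x_m$ are the answers to $\bH(y_1),\dots,\bH(y_m)$. Otherwise the rule would keep $K_1,\dots,K_m$ in $E^{3\delta}$ for flags in $\cF_0$, and in $E^{4\delta}$ for arbitrary flags after rounding. Set $c = 1/(2m|Y|^m)$.
\medskip

\emph{A strategy is a random response rule.}
Fix $\sigma$, a prefix $j_1,\dots,j_N$ and an integer $L$. Let Nature play the prefix and then $m$ blocks of length $L$, with independent draws from $y_l \in Y$ in block $l$. Let $X_l$ be the empirical distribution of the player's actions in block $l$.

The law of the player's history depends on the $y_l$ only through their flags. Generate this history for all flag sequences at once, from one family of independent uniform variables: at each stage, one variable draws the action and another draws the signal. For each realization of these variables, $X_l$ is a function of the first $l$ flags. The $X_l$ thus form a response rule on $\cF_0$.

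There are $m|Y|^m$ choices of $(y_1,\dots,y_m,k)$. For one of them, \eqref{eq:test} holds with $x_l = X_l$ with probability at least $2c$. This event depends only on the player's history, so it has the same probability in the real play against $y_1,\dots,y_m$.
\medskip

\emph{Conclusion.}
In that play, the vectors $r_t-r(i_t,y_l)$, for $t$ in block $l$, are bounded martingale differences. Therefore
\[
\E\,\Bigl\|\br_{N+kL}-\frac1k\sum_{l=1}^kr(X_l,y_l)\Bigr\|\leq\frac{2MN}{L}+\frac{2M}{\sqrt L}.
\]
For $L$ large, Markov's inequality gives $\P\{d_E(\br_{N+kL})>\delta\}\geq c$. Nature's strategy is a mixture of fixed sequences, so some fixed extension of the prefix satisfies the same inequality. Taking this extension as a new prefix and iterating yields \eqref{eq:fail}.
\end{proof}

\subsection*{The primal and dual conditions are equivalent}

\begin{proof}[Proof that (iii) implies (iv)]
For $n\geq1$, let $\cW_n$ be the family of the $K\in\cK$ such that $K\subseteq E$ and $(n,K)$ is safe. It is non-empty by (iii), and closed by Lemma~\ref{lm:safe}. Any element of $\cK$ included in a member of $\cW_n$ is itself a member.

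Let $K\in\cW_{nL}$ and $h\in\cF$. Submit $h$ for $L$ consecutive stages to a rule that witnesses safety, and let $x$ be the average of its answers. By \eqref{eq:avg},
\begin{equation}
\label{eq:step}
K(n,x,h) := \frac{nK+\om(x,h)}{n+1}\ \in\ \cW_{(n+1)L}.
\end{equation}
Iterating this step shows that $\cW_{nL}\subseteq\cW_n$ for all $n$ and $L$. Hence $\cB = \bigcap_n\cW_n = \bigcap_k\cW_{k!}$ is a decreasing intersection of non-empty compact sets, and is non-empty and compact.

Now fix $K\in\cB$, $h$ and $n$. The sets $\{x : K(n,x,h)\in\cW_{k!}\}$ are closed and decrease with $k$. They are non-empty by \eqref{eq:step} with $L = k!$. So there is $x_n$ with $K(n,x_n,h)\in\cB$.

Let $f\in\Ltwo$, and let $K\in\cB$ minimize the norm of $\psi = (f-\phi_K)_+$. Put $p = \min(f,\phi_K)$, so that $f-p = \psi$. Given $h$, take $x_n$ as above. The minimality of $K$ and the inequality $(a-b)_+^2\leq(a_+-b)^2$ give
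\[
\|\psi\|^2\leq\bigl\|(f-\phi_{K(n,x_n,h)})_+\bigr\|^2\leq\Bigl\|\psi-\frac{\Phi(x_n,h)-\phi_K}{n+1}\Bigr\|^2 .
\]
Expanding the square yields $\langle\psi,\Phi(x_n,h)-\phi_K\rangle\leq C/(n+1)$. Letting $n\to\infty$, we obtain
\[
\max_{h}\min_{x}\ \langle\psi,\Phi(x,h)\rangle\leq\langle\psi,\phi_K\rangle = \langle\psi,p\rangle .
\]
As $\psi\geq0$, the function $\langle\psi,\Phi(x,h)\rangle$ is convex in $x$ and concave in $h$. The minimax theorem gives \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof that (iv) implies (iii)]
We use Blackwell's strategy as a response rule. The first answer is arbitrary, and $x_{n+1}$ is given by \eqref{eq:B} for $f = \phi_{K_n}$, with nearest point $p_n$. Let $\delta_n$ be the distance from $\phi_{K_n}$ to $\cO(\cB)$. Both $\delta_n$ and $\|p_n\|$ are bounded by $C$, so
\[
(n+1)^2\delta_{n+1}^2\leq\bigl\|n(\phi_{K_n}-p_n)+\Phi(x_{n+1},h_{n+1})-p_n\bigr\|^2\leq n^2\delta_n^2+C .
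\]
Thus $\|(\phi_{K_n}-\phi_K)_+\|\leq C/\sqrt n$ for some $K\in\cB$. This function is $2M$--Lipschitz on $\cS$. Its maximum is therefore at most some $\varepsilon_n$ that tends to $0$ and does not depend on the flags. Hence $K_n\subseteq E^{\varepsilon_n}$.

Define a second rule by submitting each flag $L$ times to the first one and averaging the $L$ answers. By \eqref{eq:avg}, its $n$--th set lies in $E^{\varepsilon_{nL}}$. Since $L$ is arbitrary, the initial position is nearly safe, and Lemma~\ref{lm:safe} applies.
\end{proof}

\section{Intermezzo: a non-convex example and lower bounds}
\label{sec:examples}

The first example shows that Theorem~\ref{th:sets} cannot be obtained by approaching a convex subset of the target.

\begin{example}
The player chooses $i\in\{0,1\}$ and Nature chooses $(a,b)\in\{0,1\}^2$. The payoff is $(a,i,ib)$ and the signal is $ia$. A flag amounts to the probability $u$ that $a = 1$. If $x$ is the probability that $i = 1$, then $\om(x,u) = \{u\}\times\{x\}\times[0,x]$. Let $F(u) = (1+u^2)/2$ and
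\[
E = \bigl\{(u,F(u),z) : \ 0\leq u\leq1,\ 0\leq z\leq F(u)\bigr\}.
\]
The first coordinate is constant on each convex subset of $E$, so no such subset is approachable.

Yet the rule $x_n = nF(\overline u_n)-(n-1)F(\overline u_{n-1})$ keeps $K_n$ in $E$. To check that $x_n\in[0,1]$, let $U(t)$ interpolate linearly the partial sums of the $u_n$, and write $z = U(t)/t$. On $(n-1,n)$, the derivative of $tF(U(t)/t)$ is $(1-z^2)/2+zu_n$, which lies in $[0,1]$. Hence $E$ is approachable at the rate $n^{-1/3}$.
\end{example}

The next two examples are classical. They show that the exponents in Theorem~\ref{th:sets} cannot be improved in general. The first follows \citet{CLS06}.

\begin{example}
\label{ex:third}
Let $\cI = \{0,1,?\}$ and $\cJ = \{0,1\}$. The action $?$ reveals $j$, and the other two reveal nothing. The payoff is the regret vector $r(i,j) = (\mathbf 1\{i\neq j\}-\mathbf 1\{k\neq j\})_{k=0,1}$. The negative orthant $E$ is approachable by \eqref{eq:perchet}.

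Fix $n$ and a strategy of the player, and let $\varepsilon = n^{-1/3}/4$. Under $\P_\pm$, Nature plays $1$ with probability $1/2\pm\varepsilon$, independently at each stage. Compared with the better guess, any other action costs at least $2\varepsilon$ in expectation, and $?$ costs at least $1/2$.

Suppose that both expected regrets are at most $n^{2/3}/10$. Then $?$ is played at most $n^{2/3}/5$ times on average under $\P_+$. Each use adds at most $22\varepsilon^2$ to the relative entropy between the two laws of the player's history, which is thus below $1/2$. By Pinsker's inequality, $\P_+\{i_t\neq1\}+\P_-\{i_t\neq0\}\geq1/2$ for each $t \leq n$. The two regrets then sum to at least $\varepsilon n = n^{2/3}/4$, a contradiction. Hence $\E\,d_E(\br_n)\geq n^{-1/3}/10$ under one of the two laws.
\end{example}

\begin{example}
\label{ex:half}
Let $\cI = \cJ = \{-1,1\}$ and $r(i,j) = ij$, with any signals. By playing uniformly, either side makes $n\br_n$ a simple random walk. So $\{0\}$ is approachable, at no rate faster than $n^{-1/2}$.
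\end{example}

\section{Lipschitz losses of the trajectory}
\label{sec:values}

Let $\cZ$ be the set of absolutely continuous paths $Z : [0,1]\to\R^d$ with $Z(0) = 0$ and derivative in the convex hull of the $r(i,j)$. We equip it with the uniform distance. An $n$--stage play defines the path $Z^n\in\cZ$ that interpolates linearly the points $Z^n(k/n) = \frac1n\sum_{t\leq k}r_t$. For a function $g : \cZ\to\R$, the value of the $n$--stage game is
\[
v_n(g) = \min_\sigma\max_\tau\ \E_{\sigma,\tau}\,g(Z^n).
\]
Weak approachability of $E$ corresponds to $g(Z) = d_E(Z(1))$. For $n\geq2$, we set
\[
\rho_n = n^{-1/2}(\ln n)^{3/2}\ \ \text{if signals are outcome-dependent},\qquad \rho_n = n^{-1/3}\ln n\ \ \text{otherwise}.
\]

\begin{theorem}
\label{th:values}
Let $(r,H)$ be a finite game in which, as above, Nature observes all past actions and signals. There is a constant $C$ such that, for every $1$--Lipschitz function $g : \cZ\to\R$, the sequence $v_n(g)$ has a limit $v(g)$ and
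\[
-C\,n^{-1/2}\leq v_n(g)-v(g)\leq C\rho_n\qquad\text{for all } n\geq2 .
\]
\end{theorem}

The exponents on the right are optimal in the worst case, by Examples~\ref{ex:third} and~\ref{ex:half} with $g(Z) = d_E(Z(1))$. The one on the left is optimal by Example~\ref{ex:half} with $g(Z) = -|Z(1)|$.

The substance of the theorem is the upper bound, and Proposition~\ref{pr:static} does not suffice for it. A good strategy may randomize between different long-run plans, so that Nature makes her hidden choices before she knows which plan is followed. Selecting a point of $\sum_t\om(x'_t,h'_t)$ with hindsight would give her too much power.

\subsection*{Tracking without anticipation}

\begin{proposition}
\label{pr:causal}
For each $n\geq2$ the player has a strategy with the following property. Fix a guide and a strategy of Nature such that the play is defined on a finite probability space. Let $(\cG_t)$ be any filtration to which $(r_t,x'_t,h'_t)$ is adapted. Then there are $\cG_t$--measurable $y'_t\in\Delta(\cJ)$ with $\bH(y'_t) = h'_t$ and
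\[
\E\,\max_{k\leq n}\Bigl\|\sum_{t\leq k}\bigl(r_t-r(x'_t,y'_t)\bigr)\Bigr\|\leq C\,n\rho_n .
\]
\end{proposition}

\begin{proof}
We use the strategy of Section~\ref{sec:track} with new parameters. Under $\pi$, the first term is uniform on $A$. Each later term is redrawn uniformly with probability $1/n$, and otherwise repeats the previous one. A sequence $a$ that changes $N$ times thus satisfies
\begin{equation}
\label{eq:prior}
\ln(1/\pi(a))\leq C(1+N)\ln n .
\end{equation}
We take $\gamma = \frac12n^{-1/3}\ln n \in (0,1]$, unless signals are outcome-dependent. We set $\eta = \sqrt{\ln n/(\kappa n)}$ and $\eta_k = 4^k\eta$, so that $\beta = D\eta$.
\medskip

\emph{Duality.}
Let $\nu = (\nu_1,\dots,\nu_n)$ range over the random sequences in $\R^d$, not necessarily adapted, with $\sum_k\|\nu_k\|\leq1$. Put
\[
S_t = \sum_{k\geq t}\nu_k\qquad\text{and}\qquad\theta_t = \E[S_t\mid\cG_t].
\]
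These vectors lie in the unit ball. For adapted $(y'_t)$, the expectation to be bounded equals
\[
\max_\nu\ \E\sum_{t\leq n}\langle S_t,\ r_t-r(x'_t,y'_t)\rangle = \max_\nu\ \E\sum_{t\leq n}\langle\theta_t,\ r_t-r(x'_t,y'_t)\rangle .
\]
The last expectation is affine in $\nu$ and in $(y'_t)$. Both range over finite-dimensional compact convex sets, so we may exchange the maximum with a minimum over $(y'_t)$. For fixed $\nu$, the best $y'_t$ maximizes $\langle\theta_t,r(x'_t,y)\rangle$ under the constraint $\bH(y) = h'_t$, and this choice is adapted. It therefore suffices to prove that, for every $\nu$,
\begin{equation}
\label{eq:goal}
\E\sum_{t\leq n}e_t(\theta_t)\leq C\,n\rho_n .
\end{equation}

\emph{Counting the moves of $(\theta_t)$.}
Let $1 = T_0\leq T_1\leq\dots\leq T_n \leq n$ be stopping times. For any stopping time $T \leq n$ we have $\theta_T = \E[S_T\mid\cG_T]$. Expanding the squares gives
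\begin{equation}
\label{eq:qv}
\E\sum_{l<n}\|\theta_{T_{l+1}}-\theta_{T_l}\|^2
= \E\|\theta_{T_n}\|^2-\E\|\theta_1\|^2+2\,\E\sum_{l<n}\langle\theta_{T_l},\,S_{T_l}-S_{T_{l+1}}\rangle\leq3 .
\end{equation}

Fix $1\leq k\leq D$. Declare stage $1$ an update. Declare a later stage $t$ an update if $\theta_t$ is at distance more than $2^{-k-1}$ from its value at the previous update. Apply \eqref{eq:qv} to the successive updates, completed by the value $n$. The number $N_k$ of updates after stage $1$ then satisfies $\E N_k\leq12\cdot4^k$.

Let $\theta^k_t$ be the value of $\theta$ at the latest update up to stage $t$, rounded to $2^{-k}\mathbb Z^d$. Then $\|\theta^k_t-\theta_t\|_\infty\leq2^{-k}$. In the corresponding expansion \eqref{eq:digits}, the sequence $a^k$ changes at most $N_k+N_{k-1}$ times, where $N_0 = 0$. By \eqref{eq:prior},
\[
\E\sum_{k=1}^D\frac{\ln(1/\pi(a^k))}{\eta_k}\leq\frac{CD\ln n}{\eta}.
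\]

\emph{Conclusion.}
Lemma~\ref{lm:path} holds on every play and for all sequences of directions at once, so it applies to the random sequence $(\theta_t)$. Taking expectations and using \eqref{eq:G},
\[
\E\sum_{t\leq n}e_t(\theta_t)\leq C\Bigl(1+\frac{D\ln n}{\eta}+\gamma n+D\eta\kappa n\Bigr)\leq C\Bigl(\gamma n+(\ln n)^{3/2}\sqrt{\kappa n}\Bigr).
\]
Our choice of $\gamma$ turns this into \eqref{eq:goal}.
\end{proof}

\subsection*{Comparing two horizons}

\begin{proof}[Proof of Theorem~\ref{th:values}]
We omit $g$ from the notation and prove that, for all $n\geq2$ and $L\geq1$,
\begin{equation}
\label{eq:two}
v_{nL}-C\,n^{-1/2}\leq v_n\leq v_{nL}+C\rho_n .
\end{equation}
This is enough. Indeed, for $N\leq N'$, the paths $Z^N$ and $Z^{N'}$ of one play are within $2M(N'-N)/N'$ of each other, and so are $v_N$ and $v_{N'}$. The left inequality in \eqref{eq:two} then gives $\limsup_Nv_N\leq v_n+Cn^{-1/2}$ for all $n \geq 2$, so the sequence converges. Letting $L\to\infty$ in \eqref{eq:two} gives the theorem.

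We call the $n$--stage game short and the $nL$--stage game long. The long game is cut into $n$ blocks of length $L$, and $P_t$ is the average payoff over block $t$. Thus $Z^{nL}(k/n) = \frac1n\sum_{t\leq k}P_t$. All paths are $M$--Lipschitz, so comparing two of them only at the times $k/n$ loses at most $2M/n$.
\medskip

\emph{The left inequality.}
Let $\sigma$ be optimal in the short game. In the long game, the player keeps a sampled history with one entry per completed block. Throughout block $t$ he draws his actions from the mixed action that $\sigma$ prescribes at this history. After the block, he picks one of its stages uniformly at random and appends his action and signal from that stage.

Fix a strategy $\tau$ of Nature in the long game. The sampled stages have the law of a play of $\sigma$ against the following strategy in the short game. Nature draws the sampled stage of block $t$ in advance. She privately simulates the earlier stages of the block, which is possible since she knows the mixed action of $\sigma$. She plays the move of $\tau$ at the sampled stage, observes the outcome, and simulates the rest of the block. The path of sampled payoffs therefore has expected loss at most $v_n$.

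The sampled payoff of block $t$, minus $P_t$, is a martingale difference bounded by $2M$. By Doob's inequality, the expected distance between the sampled path and $Z^{nL}$ is at most $Cn^{-1/2}$. Hence $v_{nL}\leq v_n+Cn^{-1/2}$.
\medskip

\emph{The right inequality.}
Let $\sigma^\star$ be optimal in the long game. In the short game, the player uses Proposition~\ref{pr:causal} with a guide that he runs privately. Before stage $t$, this guide holds a virtual history of actions and signals over $t-1$ blocks. Given $h'_t$, consider the random continuation of this history over one block, in which actions follow $\sigma^\star$ and signals are drawn according to $h'_t$. The guide answers with the expectation $x'_t$ of the empirical distribution of the $L$ actions. After real stage $t$, it draws the continuation with fresh randomness and appends it to the virtual history.

Fix a strategy $\tau$ of Nature in the short game. Let $\cG_t$ be generated by the first $t$ real stages and the first $t-1$ virtual blocks. The probability space is finite, so Proposition~\ref{pr:causal} provides $\cG_t$--measurable mixed actions $y'_t$.

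These define a strategy $\tau^\star$ of Nature in the long game. She observes the player's history there and treats it as the virtual history. Before block $t$, she privately simulates stage $t$ of the short game, for both sides. She then computes $y'_t$ and plays independent draws from it throughout the block.

Since $\bH(y'_t) = h'_t$, induction on $t$ shows that, under $(\sigma^\star,\tau^\star)$, the simulated stages and the player's history have the same joint law as the real stages and the virtual history above. We may thus regard $Z^n$ and $Z^{nL}$ as defined on one probability space, with $\E\,g(Z^{nL})\leq v_{nL}$.

Condition on everything that precedes block $t$, including the simulated stage $t$. By the definition of $x'_t$, the expectation of $P_t$ is then $r(x'_t,y'_t)$. Doob's inequality gives
\[
\E\,\max_{k\leq n}\Bigl\|\sum_{t\leq k}\bigl(P_t-r(x'_t,y'_t)\bigr)\Bigr\|\leq4M\sqrt n .
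\]
Together with Proposition~\ref{pr:causal}, this bounds the expected distance between $Z^n$ and $Z^{nL}$ by $C\rho_n$. Hence $\E\,g(Z^n)\leq v_{nL}+C\rho_n$. The player's strategy does not depend on $\tau$, so $v_n\leq v_{nL}+C\rho_n$.
\end{proof}

\subsection*{An application to unobserved nonlinear dynamics}

\begin{corollary}
Let $b : \R^k\times\cI\times\cJ\to\R^k$ be bounded and Lipschitz in its first argument, and let $\ell : \R^k\to\R$ be Lipschitz. From a given $z_0$, a state evolves by $z_t = z_{t-1}+b(z_{t-1},i_t,j_t)/n$. The player minimizes $\E\,\ell(z_n)$. He sees only his actions and the signals drawn from $H(i_t,j_t)$, while Nature sees the whole past play. Then the values of these games converge as $n\to\infty$, with an error $O(n^{-1/3}\ln n)$.
\end{corollary}

\begin{proof}
Let the $r(i,j)$ be the canonical basis of $\R^{\cI\times\cJ}$, and let $B(z)$ be the matrix with columns $b(z,i,j)$. For $Z\in\cZ$, let $z^Z$ solve $\dot z = B(z)\dot Z$ from $z_0$. For two paths $Z$ and $Y$,
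\[
z^Z(t)-z^Y(t) = \int_0^t\bigl(B(z^Z)-B(z^Y)\bigr)\dot Z+\int_0^tB(z^Y)\bigl(\dot Z-\dot Y\bigr).
\]
The function $B(z^Y)$ is bounded and Lipschitz in time, uniformly in $Y$. Integration by parts thus bounds the second integral by a constant times the distance between $Z$ and $Y$. By Gronwall's lemma, $g(Z) = \ell(z^Z(1))$ is Lipschitz on $\cZ$.

The sequence $(z_t)$ is the Euler scheme of the equation driven by $Z^n$. Hence $\ell(z_n) = g(Z^n)+O(1/n)$ uniformly over plays. It remains to apply Theorem~\ref{th:values} to a multiple of $g$.
\end{proof}

\section*{Appendix}

\subsection*{Chained exponential weights}

\begin{proof}[Proof of Lemma~\ref{lm:chain}]
Consider the tree whose nodes at depth $k \leq D$ are the tuples $(a^1,\dots,a^k)$ of elements of the support of $\pi$. At stage $t$, a leaf designates the point $\sum_k2^{-k}a^k_t\in\Theta$, and its gain $F_t$ is the value of $f_t$ at this point. For a node $u$ at depth $k-1$, with children $(u,a)$, define a probability $\omega_t(\cdot\mid u)$ and a gain by
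\[
\omega_t(a\mid u)\propto\pi(a)\exp\Bigl(\eta_k\sum_{t'<t}F_{t'}(u,a)\Bigr),\qquad\quad F_t(u) = \sum_a\omega_t(a\mid u)\,F_t(u,a).
\]
Descend from the root according to these probabilities, and let $\psi_t$ be the law of the point designated by the leaf that is reached. Then $\psi_t$ depends only on $f_1,\dots,f_{t-1}$, and the gain of the root is $\int f_t\dd\psi_t$.

The points designated by the leaves below $u$ are within $12\cdot2^{-k}$ of each other for $\|\cdot\|_\infty$. The gains of the children of $u$ thus lie in an interval of length $12\cdot2^{-k}L_t$. By Hoeffding's lemma,
\[
\ln\sum_a\omega_t(a\mid u)\,e^{\eta_kF_t(u,a)}\leq\eta_kF_t(u)+18\,\eta_k^2\,4^{-k}L_t^2 .
\]
The sum of the left-hand sides over $t\leq n'$ telescopes to $\ln\sum_a\pi(a)\exp\bigl(\eta_k\sum_{t\leq n'}F_t(u,a)\bigr)$. Keeping a single term, we get for each $a$
\[
\sum_{t\leq n'}\bigl(F_t(u,a)-F_t(u)\bigr)\leq\frac{\ln(1/\pi(a))}{\eta_k}+18\,\eta_k4^{-k}\sum_{t\leq n'}L_t^2 .
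\]
Adding these inequalities along the branch from the root to $(a^1,\dots,a^D)$ proves the lemma.
\end{proof}

\end{document}
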